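# The Value of Ratings over Tit-for-Tat in Information Sharing Networks of Identical Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strategic agents can be induced to share costly information by Tit-for-Tat, in which only a cheated neighbor retaliates, or by a rating protocol, in which all neighbors do. Xu, Song and van der Schaar showed that ratings never do worse. We determine how much better they can do in their model. We assume perfect monitoring, a common concave benefit function of the total information received, and at most $d$ neighbors per agent. Suppose that agents are perfectly patient, or that the rating protocol must meet its incentive constraints with a fixed relative margin. Then the worst-case welfare ratio between the best rating protocol and the best Tit-for-Tat profile is $\Theta((d\ln\ln d)^{1/4})$. With discounting and no margin, the ratio is $\Theta(d)$. Under discounting, the fourth-root lower bound also holds against every equilibrium in which links are enforced separately. For the cooperative estimation benefit $r^2x/(1+x)$, the ratio is at most 4 for every network, discount factor and noise level, and this constant is best possible.

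## I. Introduction

Agents in sensing, learning and social networks benefit from the information of their neighbors, but they pay to supply their own. Repeated interaction offers two remedies for the resulting free riding. Under direct reciprocation, such as Tit-for-Tat, an agent that stops serving a neighbor loses the service of that neighbor. Under social reciprocation, it loses its rating and hence the service of all its neighbors.

Xu, Song and van der Schaar [1] characterized the sharing profiles that distributed rating protocols can sustain. They proved that these include every profile sustained by Tit-for-Tat, and they compared the two schemes numerically on regular networks. A rating protocol, however, needs a trusted interface at every agent, while Tit-for-Tat needs none. A designer will therefore want to know how much welfare these interfaces can buy.

Without any symmetry the gain is unbounded, since neighbors may have no mutual interest [1]. We study the homogeneous setting of [1, Sec. VI-A], in which agents differ only in their positions in the network. Two features of this setting still work against Tit-for-Tat. The first is concavity: a single neighbor can withdraw only its marginal contribution, and the marginal contributions may add up to a small part of the total benefit. The second is the bound on the effort over each link. A well-supplied agent demands much in return for its service, and a neighbor may be unable to deliver that much. Ratings let third parties pay instead.

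We find the exact order of the combined effect (Theorem 1). With maximum degree $d$, it is $(d\ln\ln d)^{1/4}$ if agents are perfectly patient or the rating constraints must hold with a fixed margin. It is $d$ if agents discount the future and no margin is required. For the cooperative estimation utility of [1], the worst case over all networks and noise levels is exactly 4 (Theorem 3).

Section II reviews related works, and Section III gives the model and the main result. Section IV constructs Tit-for-Tat profiles. Section V gives worst-case networks and proves the main result. Section VI treats cooperative estimation, and Section VII concludes.

## II. Related Works

Tit-for-Tat [2] and community enforcement [3] are the classical forms of direct and social reciprocation. It is well known that pooling incentive constraints across relationships can increase cooperation [4], [5], and that concave payoffs strengthen this effect [6]. Wolitzky [7] characterizes maximal cooperation under network monitoring. Our concern is the largest possible gain from pooling as a function of the degree.

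The closest quantitative comparisons are for peer-to-peer systems. Aperjis, Johari and Freedman [8] compare bilateral and multilateral price equilibria. Menasché, Massoulié and Towsley [9] replace indirect by direct reciprocity using at most twice the bandwidth, provided that users download unwanted content for barter. Our model has no such resale, and incentives depend on marginal benefits. Work on data exchange [10], [11] studies welfare and stability under rules that balance what agents give and receive. Table I summarizes the comparison.

| Work | Setting | Comparison with bilateral exchange |
|---|---|---|
| [1] | Repeated information sharing | Ratings weakly dominate; simulations |
| [8] | Content exchange with prices | Efficiency of equilibria |
| [9] | Content exchange with resale | Factor 2 in bandwidth |
| [10] | Utility-balanced data exchange | Simulations against pairwise trade |
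| This paper | Model of [1], common benefit function | Tight worst-case welfare ratios |

*Table I. Comparison with existing works.*

Our proofs borrow three familiar ideas. A random partition keeps a quarter of the directed edges of a graph in expectation. A single posted price loses only a logarithmic factor, with equal-revenue curves as the extreme case (see, e.g., [12]). Finally, the balanced allocation in Section VI is in the spirit of the bottleneck decomposition of Wu and Zhang [13].

## III. System Model

Agents are the vertices of a finite undirected graph of maximum degree at most $d$. In each period, agent $i$ chooses an effort $a_{ij}\in[0,1]$ toward each neighbor $j$. Its *input* is $x_i=\sum_j a_{ji}$, its *output* is $y_i=\sum_j a_{ij}$, and its utility is $b(x_i)-y_i$. Monitoring is perfect.

*Assumption:* The common benefit function $b:[0,\infty)\to[0,\infty)$ is continuous, concave and non-decreasing, with $b(0)=0$.

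*Example (Cooperative Estimation):* With noise variance $r^2$, the reduction in mean square error used in [1, Sec. III-B] is $b(x)=r^2x/(1+x)$.

As in [1], the discount factor is $\delta\in(0,1]$, where $\delta=1$ represents perfectly patient agents. We write $f=\delta b$. The social welfare of a profile is $V(a)=\sum_i(b(x_i)-x_i)$.

### A. Two Incentive Schemes

By [1, Theorem 2], a rating protocol can sustain $a$ if and only if $y_i\le f(x_i)$ for all $i$. A designer who is unsure of $\delta$ will leave some slack. We therefore allow a *margin* $\eta\in[0,1)$ and require

$$y_i\le(1-\eta)f(x_i)\quad\text{for all } i.\tag{1}$$

Let $V^*_\eta$ be the largest welfare subject to (1). Thus $V_0^*$ is the optimum $V^*$ of [1].

The incentive condition for Tit-for-Tat [1, proof of Proposition 3] is

$$a_{ij}\le f(x_i)-f(x_i-a_{ji})\quad\text{for all neighbors } i,j.\tag{2}$$

Cheating several neighbors at once is no more attractive, because by concavity the joint loss is at least the sum of the separate losses. We call a solution of (2) a *Tit-for-Tat profile*, and let $V^{\rm TFT}$ be the largest welfare of such a profile. Summing (2) over $j$ and using concavity gives $y_i\le f(x_i)$.

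### B. The Value of Ratings

*Definition 1:* The *value of ratings* $\Gamma(d,\delta,\eta)$ is the least $\Gamma$ such that $V_\eta^*\le\Gamma V^{\rm TFT}$ for every network of maximum degree at most $d$ and every $b$ satisfying the Assumption.

**Theorem 1.** *As $d\to\infty$, the following hold.*

1. *If $\delta=1$ or $\eta>0$, then $\Gamma(d,\delta,\eta)=\Theta((d\ln\ln d)^{1/4})$, with constants depending only on $\eta$.*
2. *If $\delta<1$, then $d/6\le\Gamma(d,\delta,0)\le2d+O((d\ln\ln d)^{1/4})$.*

The proof is given in Section V-C. It uses the *volume* $Q$, the *discounted benefit* $B$ and the *surplus* $S$ of a profile:

$$Q=\sum_i x_i,\qquad B=\sum_i f(x_i),\qquad S=B-Q=\sum_i(f(x_i)-y_i).$$

Under (1) or (2), every term of the last sum is non-negative. Moreover,

$$\delta V=S+(1-\delta)Q=\delta S+(1-\delta)B.\tag{3}$$

## IV. Tit-for-Tat Design

The constraint (2) is not convex, so we do not optimize over it directly. Instead, agents post exchange rates and their neighbors decide how much to buy. Let $T$ be the largest surplus of a Tit-for-Tat profile. Throughout, $f'$ denotes the left derivative of $f$.

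### A. Posted Offers

Suppose that agent $i$ offers a quantity $o_{ij}\ge0$ to each neighbor $j$ at a *rate* $p_i>0$, meaning that it asks for the payment $o_{ij}/p_i$ in return. The offers are *admissible* if $o_{ij}\le\min\{1,p_i\}$ and, for every agent that offers anything,

$$\sum_j o_{ij}/p_i\le z_i\quad\text{for some } z_i \text{ with } f'(z_i)\ge p_i.$$

Reducing quantities preserves admissibility.

**Lemma 1.** *For admissible offers,*

$$\sum_j\Big[f\Big(\sum_i o_{ij}\Big)-\sum_i \frac{o_{ij}}{p_i}\Big]\le4T.$$

*Proof.* Make each agent a seller or a buyer by an independent fair coin. Each buyer $j$ chooses quantities $t_{ij}\in[0,o_{ij}]$ from the neighboring sellers to maximize $f(\sum_i t_{ij})-\sum_i t_{ij}/p_i$. Put $a_{ij}=t_{ij}$ and $a_{ji}=t_{ij}/p_i$ on these links, and leave all other links idle. All efforts lie in $[0,1]$.

A seller satisfies (2) because $f'\ge p_i$ up to its input. A buyer satisfies (2) because setting one $t_{ij}$ to zero does not improve its objective.

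Let $O_j=\sum_i o_{ij}$, ignoring agents with $O_j=0$. A buyer could accept all offers from sellers. By concavity, its surplus is therefore at least

$$\sum_{i\text{ seller}}o_{ij}\big(f(O_j)/O_j-1/p_i\big).$$

Sellers have non-negative surplus, and each ordered pair of neighbors is a seller–buyer pair with probability $1/4$. Taking expectations proves the lemma. ∎

We call the bracket in Lemma 1 the *gain* of agent $j$.

### B. The Surplus Guarantee

**Theorem 2.** *There is an absolute constant $C$ such that, for $d\ge16$, every profile with $y_i\le f(x_i)$ for all $i$ satisfies*

$$S\le C(d\ln\ln d)^{1/4}\,T.$$

*Proof.* See Appendix. ∎

The exponent has an informal explanation. Suppose that an agent can sell $R$ units at a rate of at least one. For Tit-for-Tat to lose a factor $k$, a hub must supply about $kR$ units under ratings. Its marginal benefit must also be at most about $1/k$, or its customers could pay for enough of those units themselves. The hub therefore needs an input of about $k^2R$, which forces $d\gtrsim k^2R$. The customers' benefit, about $kR\cdot R$, must in turn be $k$ times that of the agents who provide this input. This forces $R\gtrsim k^2$, and so $d\gtrsim k^4$.

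## V. Performance Analysis

### A. A Worst-Case Network

The next construction realizes this situation. It also makes the agents who feed the hubs do worse under Tit-for-Tat, which accounts for the iterated logarithm.

**Proposition 1.** *There is an absolute constant $c>0$ such that $\Gamma(d,\delta,\eta)\ge c(1-\eta)(d\ln\ln d)^{1/4}$ for all $\delta$, all $\eta$ and all large $d$.*

*Proof.* For a large integer $\ell$, let $k=\ell3^\ell$ and $M=\lceil k^2/\ln\ell\rceil$. Then $k\ell\le M\le k^2$ and $\ln(1+M/k)\ge\ell$. Define

$$f_0(x)=M\min\{x,1\}+M\ln(1+x/k)+x/k,\qquad b=\frac{f_0}{(1-\eta)\delta}.$$

The network has $k^2M$ *feeders*, divided into $k^2/\ell$ blocks of size $M\ell$. Each block is completely joined to its own $k\ell$ *brokers*. There are $k^2$ *hubs*, each adjacent to all feeders and to its own $kM$ *leaves*. All degrees are at most $d_\ell=2k^2M$, and feeders have degree at most $2k^2$.

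Consider the profile in Table II.

| Type | Number | Positive efforts | Input | Output |
|---|---|---|---|---|
| Feeder | $k^2M$ | $1$ per hub, $1/\ell$ per adjacent broker | $k\ell$ | $k^2+k$ |
| Broker | $k^3$ | $1$ per adjacent feeder | $M$ | $M\ell$ |
| Hub | $k^2$ | $1$ per adjacent leaf | $k^2M$ | $kM$ |
| Leaf | $k^3M$ | None | $1$ | $0$ |

*Table II. A profile sustained by ratings.*

This profile satisfies (1), because

$$f_0(k\ell)\ge M+M\ln\ell\ge k+k^2,\qquad f_0(M)\ge M\ell,\qquad f_0(k^2M)\ge kM.$$

All utilities are non-negative. Counting only the leaves gives $(1-\eta)\delta V_\eta^*\ge k^3M^2$.

Now take any Tit-for-Tat profile, and let $K=1/(1-\eta)$. For the first term of $f_0$, the marginal contributions of an agent's neighbors sum to at most $M$. For the second term, the contribution of neighbor $j$ is at most $Ma_{ji}/(k+x_i-1)$, so these also sum to at most $M$. Hence (2) implies that, for every set $J$ of neighbors of $i$,

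$$\sum_{j\in J}a_{ij}\le K(2M+|J|/k).\tag{4}$$

We bound $\sum_i f_0(x_i)$ type by type.

- The leaves receive at most $3Kk^2M$ in total. Since $f_0(x)\le3Mx$, they contribute at most $9Kk^2M^2$.
- The feeders receive at most $K[2M(k^2+k^3)+2k^3M]\le6Kk^3M$ in total. By Jensen's inequality, they contribute at most $k^2Mf_0(6Kk)\le13Kk^2M^2$.
- Each hub contributes at most $f_0(2k^2M)=O(kM)$, and each broker at most $f_0(M\ell)=O(M\ell)$. Their total is $O(k^3M\ell)=O(k^2M^2)$.

Thus $(1-\eta)\delta V^{\rm TFT}=O(Kk^2M^2)$, and the ratio is $\Omega(k/K)$.

Finally, $d_\ell=\Theta(k^4/\ln\ell)$ and $\ln\ln d_\ell=\Theta(\ln\ell)$. Since $d_{\ell+1}/d_\ell$ is bounded, the claim follows for all large $d$. ∎

### B. Comparison with Other Forms of Direct Reciprocation

One might hope to close the gap by using harsher punishments or by letting neighbors take turns. Call a strategy *bilateral* if each $a_{ij}(t)$ depends only on $t$, on past actions on the link $ij$, and on exogenous public random signals.

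**Proposition 2.** *Fix $\delta<1$ and $\eta$. In the instances of Proposition 1, every Nash equilibrium in bilateral strategies has upper limiting expected time-average welfare $O\big(V^*_\eta/(d\ln\ln d)^{1/4}\big)$. The constant depends only on $\delta$ and $\eta$.*

*Proof.* Let

$$D(t)=\mathbb E\big[b(x_i(t))-b(x_i(t)-a_{ji}(t))-a_{ij}(t)\big],\qquad G(s)=\sum_{t\ge s}\delta^{t-s}D(t).$$

Agent $i$ can stop serving $j$ from period $s$ onward without changing play on its other links. This deviation is unprofitable, so $G(s)\ge0$. Hence

$$D(s)=G(s)-\delta G(s+1)\ge G(s)-G(s+1).$$

Since $G$ is bounded, $\sum_{s<n}D(s)\ge-O(1)$ as $n\to\infty$.

The expected time-average efforts therefore satisfy (4) up to $o(1)$, now with $K=1/((1-\eta)\delta)$. By Jensen's inequality, the expected average benefit is at most the benefit of these average efforts. The rest of the proof of Proposition 1 used only (4) and the degrees, so it applies unchanged. ∎

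Proposition 2 shows that the loss is caused by enforcing links separately, whatever rule is used on each link.

### C. Proof of Theorem 1

*Part 1.* The lower bound is Proposition 1. For the upper bound, (3) gives $\delta V^{\rm TFT}\ge T$. If $\delta=1$, then $V=S$. If $\eta>0$, then (1) gives $S\ge\eta B\ge\eta\delta V$. In both cases, Theorem 2 completes the proof.

*Part 2, upper bound.* Delete isolated agents, and let $n_E$ be the number of links. Take a profile satisfying (1), with mean input $\bar x$. Jensen's inequality gives $f(\bar x)\ge\bar x$. Hence $\xi=\min\{1,\bar x\}$ satisfies $f(\xi)\ge\xi$. There are at most $2n_E$ agents and $2n_E$ efforts, so $Q\le2n_E\xi$.

A maximal matching has at least $n_E/(2d)$ links. Exchanging $\xi$ in both directions on these links satisfies (2) and has volume at least $Q/(2d)$. By (3), $(1-\delta)Q\le2d\,\delta V^{\rm TFT}$. Adding the bound on $S$ from Theorem 2 proves the claim.

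*Part 2, lower bound.* Take the complete graph on $d+1$ agents. Let $\beta=1-\delta$ and

$$f(x)=(1-\beta/d)x+\min\{x,\beta\}.$$

Since $f(d)=d$, ratings sustain full sharing. Hence $\delta V_0^*\ge\beta d(d+1)$.

In a Tit-for-Tat profile, add the two constraints (2) of a link that carries positive effort. The linear part of $f$ has slope below one, so the term $\min\{x,\beta\}$ must contribute at some endpoint $i$. At that endpoint $x_i<1+\beta$, and so $x_i+y_i\le5$. It follows that $Q\le5(d+1)$. Also $S\le\beta(d+1)$. By (3), $\delta V^{\rm TFT}\le6\beta(d+1)$. ∎

## VI. Example Revisited

The benefit function in Proposition 1 keeps growing slowly over a very long range. The estimation benefit saturates, and the value of ratings is then bounded independently of the network.

**Theorem 3.** *Let $b(x)=r^2x/(1+x)$. Then $V_0^*\le4V^{\rm TFT}$ for every network, every $r>0$ and every $\delta\in(0,1]$. For each $\delta$, no smaller constant works for all networks and all $r$.*

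*Proof.* Delete isolated agents. Put $\mu=\delta r^2$, and let $a$ satisfy (1) with $\eta=0$. If $\mu\le1$, then $f(x)<x$ for $x>0$, which forces $a=0$.

*The case $\mu\ge4$.* For $\theta_j\in[0,1]$, define

$$a'_{ij}=\theta_ja_{ij}/4+\theta_ia_{ji}/\mu\le1/2.$$

The inputs are $x_j'=\theta_jx_j/4+\pi_j$, where $\pi_j=\sum_i\theta_ia_{ji}/\mu\le y_j/\mu\le1$. By Brouwer's fixed point theorem, we can choose $\theta$ so that $\theta_j=\min\{1,4(1-\pi_j)/x_j\}$, with $\theta_j=1$ if $x_j=0$. Then

$$\min\{1,x_j/4\}\le x_j'\le1.$$

We have $a'_{ij}\le(\mu/4)a'_{ji}$, and $f'\ge\mu/4$ on $(0,1]$. Hence $a'$ satisfies (2).

The function $b(x)-x$ is concave, vanishes at zero and increases on $[0,1]$. Since $r\ge2$, its maximum $(r-1)^2$ is at most $4(b(1)-1)$. Therefore $b(x_j)-x_j\le4(b(x_j')-x_j')$ for every $j$.

*The case $1<\mu<4$.* Put $s=\sqrt\mu$, $z=s-1<1$ and $\nu=\mu-1=z(s+1)$. Since $f'(z)=1$, every symmetric profile with all inputs at most $z$ satisfies (2). Among these profiles, let $a'$ maximize the discounted benefit. Denote its discounted benefit by $B'$ and its surplus by $S'$.

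Write $v_j=x_j'/z$, and call $j$ *full* if $v_j=1$. Let $n$ be the number of full agents and let $P=\sum_jv_j(1-v_j)$. Let $\ell_i$ be the least $v_j$ among the neighbors of $i$.

By optimality, all neighbors of a non-full agent are full. A full agent $i$ trades only with neighbors that have $v_j=\ell_i$, since otherwise shifting some trade to such a neighbor would increase $B'$ by strict concavity. Counting the trade between full and non-full agents gives $\sum_{j\text{ non-full}}v_j\le n$ and

$$\sum_{i\text{ full}}(1-\ell_i)=P,\qquad\sum_{j\text{ non-full}}v_j^2\le n-P.\tag{5}$$

We have $f(z)=sz$. For $v\in[0,1]$, we also have $f(zv)\ge\mu zv(1-v)$ and $f(zv)-zv\ge z^2v(2-v)$. Hence

$$B'\ge sz(n-P)+s\nu P,\qquad S'\ge z^2(n-P)+3z^2P.\tag{6}$$

Next we bound the profile $a$. For $c\ge0$, put $\gamma=s\sqrt{1+c}$ and $\phi(\ell)=\gamma-\ell(\gamma-1)$. Add the terms $(\phi(\ell_i)^2-1)(f(x_i)-y_i)\ge0$ to $S+cB$. Since $\phi(\ell_i)\ge\phi(v_j)$ for neighbors $i,j$, we obtain

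$$S+cB\le\sum_j\big[(c+\phi(\ell_j)^2)f(x_j)-\phi(v_j)^2x_j\big]\le\sum_j\Big(s\sqrt{c+\phi(\ell_j)^2}-\phi(v_j)\Big)^2,$$

where the last step maximizes over $x_j$.

For a non-full agent, $\ell_j=1$ and the summand is $v_j^2(\gamma-1)^2$. For a full agent, the summand is convex in $\ell_j$, so it lies below its chord on $[0,1]$. By (5),

$$S+cB\le2(\gamma-1)^2(n-P)+\big(s\sqrt{c+\gamma^2}-1\big)^2P.$$

Taking $c=0$ and using $\nu\le3z$ gives $S\le2z^2(n-P)+\nu^2P\le3S'$.

Taking $c=\nu$ gives $\gamma=\mu$ and

$$s\sqrt{c+\gamma^2}=\sqrt{(1+2\nu)^2+\nu^3}\le1+2\nu(1+\nu/8).$$

Moreover, $(1+\nu/8)^2\le\sqrt{1+\nu}=s$ for $\nu\in[0,3]$: the left side is convex, the right side is concave, and the inequality holds at both endpoints. Since $S\ge0$, we conclude from (6) that

$$B\le2\nu(n-P)+4s\nu P\le4B'.$$

By (3), $V(a)\le4V(a')$.

*Tightness.* Let $\mu\ge4$, and take a star with $N\ge\mu$ leaves. Setting every effort to $(\mu-1)/N$ satisfies (1) with $\eta=0$. Hence $\liminf_{N\to\infty}V_0^*\ge(r^2-1)(\mu-1)$.

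In a Tit-for-Tat profile, let $X$ be the input of the center. A leaf that sends $u_j$ receives

$$t_j\le\frac{\mu u_j}{(1+X)(1+X-u_j)}.$$

If $X\le\mu-1$, then $t_j/(1+t_j)\le\mu u_j/(1+X)^2$, and these terms sum to at most $\mu/4$. If $X>\mu-1$, then $u_j\le1$ gives $\sum_jt_j\le\mu/(1+X)<1$. Thus $V^{\rm TFT}\le r^2(1+\mu/4)$. Letting $r\to\infty$ proves the claim. ∎

## VII. Conclusions

We measured what ratings add to Tit-for-Tat when agents have a common concave benefit function and monitoring is perfect. For perfectly patient agents, or with a fixed incentive margin, the worst-case gain has order $(d\ln\ln d)^{1/4}$. A gain of order $d$ is possible under discounting, but it does not survive any fixed margin. For the cooperative estimation utility, a suitable Tit-for-Tat profile secures a quarter of the optimal rating welfare on every topology. We have not determined the transition between the two regimes when the margin shrinks with $d$, or the effect of monitoring errors.

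## Appendix: Proof of Theorem 2

Put $L=5\ln d$ and $g=(d\ln L)^{1/4}$. Then $g\ge2$ and $L^2=O(g)$. All implied constants below are absolute. Fix a profile with $y_i\le f(x_i)$ for all $i$. We show that $S=O(g)T$.

### A. Layers

Call a point $z\in(0,d]$ a *layer*. If $f'<1$ on all layers, then $S\le0$ and there is nothing to prove. Otherwise, let $x^*$ be the largest layer with $f'\ge1$, and define

$$R=\max_{0<z\le x^*}zf'(z)\ \ge x^*.$$

The maximum is attained at some $z_R$, because $zf'(z)$ is upper semicontinuous and tends to zero at zero.

For $t>0$ and $x\le d$, let

$$h_t(x)=\int_0^x(f'(z)-t)_+\,dz=\max_{0\le\xi\le x}(f(\xi)-t\xi),\qquad h=h_1.$$

These functions are concave and vanish at zero. If an agent is offered $x$ units at a payment of at most $t$ per unit, then scaling its offers down suitably gives it a gain of at least $h_t(x)$.

By the definition of $R$, for $0<\xi\le x\le d$,

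$$h(x)\le h(\xi)+R\ln(x/\xi).\tag{7}$$

The same holds with $f$ in place of $h$ when $x\le x^*$.

We first remove an easy case. Let $\zeta=R/d$. The offers $a_{ij}\min\{1,\zeta/x_j\}$ at rate $f'(z_R)$ are admissible, since each is at most $\min\{1,\zeta\}$. Lemma 1 gives $\sum_jh(\min\{x_j,\zeta\})\le4T$.

If $x^*\le\zeta$, then $S\le\sum_jh(x_j)\le4T$. If $x^*>\zeta$, then $h(x^*)\le h(\zeta)+R\ln d$ by (7). When $h(\zeta)\ge R\ln d$, this yields $S\le8T$. Since $f(x^*)=x^*+h(x^*)$, we may assume from now on that

$$x^*>R/d,\qquad f(x^*)\le R(1+2\ln d)\le LR.\tag{8}$$

Next we spread each positive effort $a_{ij}$ over the layers $z\le x_i$ of the sender and the layers $z'\le x_j$ of the receiver:

$$m_{ij}(dz,dz')=a_{ij}\,\frac{f'(z)\,dz}{f(x_i)}\,\frac{dz'}{x_j},\qquad m=\sum_{i,j}m_{ij}.$$

Inside integrals, we write $p=f'(z)$ and $q=f'(z')$. The receiver marginal of $\sum_im_{ij}$ is Lebesgue measure on $(0,x_j]$. The sender marginal of $\sum_jm_{ij}$ is $(y_i/f(x_i))f'(z)\,dz$ on $(0,x_i]$.

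Consequently, for any multiplier $\lambda(z)\ge1$ with $\lambda f'$ integrable,

$$S\le\sum_{i:\,x_i>0}\Big(1-\frac{y_i}{f(x_i)}\Big)\int_0^{x_i}\lambda\,df\le\int\big(q\lambda(z')-\lambda(z)\big)\,dm.\tag{9}$$

Our multipliers will be infinite where $f'=0$. Such layers send no mass, and when they receive mass we set $q\lambda(z')=1$. This only increases the right side of (9).

### B. Three Lemmas

The first lemma replaces the supply from a set of layers by sales at a single rate.

**Lemma 2.** *Let $E$ be a set of layers with $\int_Ef'\le Y$. Let $z_0$ be a layer with $p_0=f'(z_0)>0$. Suppose that $0<\theta\le\min\{1,p_0,p_0z_0/Y\}$ and $t\ge1/p_0$. Let $\alpha_j=\sum_im_{ij}\{z\in E\}/x_j$, with $\alpha_j=0$ if $x_j=0$. Then*

$$\sum_j\alpha_jh_t(\theta x_j)\le4T\qquad\text{and}\qquad\int_{z\in E}(q-t)_+\,dm\le\frac{4T}\theta.$$

*Proof.* The offers $\theta m_{ij}\{z\in E\}$ at rate $p_0$ are admissible, since each agent's total payment is at most $\theta Y/p_0\le z_0$. Lemma 1 gives $\sum_jh_t(\theta\alpha_jx_j)\le4T$. Both claims follow by concavity, because the integral equals $\sum_j\alpha_jh_t(x_j)$. ∎

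In particular, by (8), the choice $z_0=z_R$ and $\theta=1/L$ gives

$$\int_{z\le x^*}(q-1)_+\,dm\le4LT.\tag{10}$$

The second lemma lets each seller choose its own rate. In its applications, $P$ is a total payment and $\theta$ is the fraction of the corresponding trade that the seller offers.

**Lemma 3.** *Let $\Phi,\omega,P$ be non-negative functions on an interval $I\subseteq(R/d,d]$. Suppose that $\Phi$ is non-increasing, $\int_I\omega\le1$, $P\omega\le1$ and $P\le dR$. Put $\theta(z)=\min\{1/(4g),z/P(z)\}$. Then*

$$\int_I\Phi\omega\le(4g+2\ln d)\sup_I\theta\Phi.$$

*Proof.* Let $H$ be the supremum. Let $z_1$ be the infimum of the points where $\theta=1/(4g)$, or $\sup I$ if there are none. For $z>z_1$, monotonicity gives $\Phi(z)\le4gH$. For $z<z_1$, we have $\theta(z)=z/P(z)<1$. Hence $z<dR$ and $\Phi\omega\le\Phi/P\le H/z$. Integrating $H/z$ over $(R/d,dR)$ gives $2H\ln d$. ∎

The third lemma covers the trades that the receiver can afford up to a factor $g$.

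**Lemma 4.** *The integral of $(q-1/p)_+$ with respect to $m$ over the set where $z>x^*$ and $\min\{1,z'\}\le gp$ is $O(g)T$.*

*Proof.* Fix an agent $i$ and a layer $z\in(x^*,x_i]$ with $p>0$. Note that $p<1$. Let $J_j(z)$ be the set of layers $z'\le x_j$ with $q>1/p$ and $\min\{1,z'\}\le gp$. Define

$$e_{ij}(z)=\frac{a_{ij}|J_j(z)|}{x_j},\qquad P_i(z)=\sum_j\frac{e_{ij}(z)}p,\qquad\Phi_i(z)=\sum_j\frac{a_{ij}}{x_j}\int_{J_j(z)}\Big(q-\frac1p\Big)dz'.$$

Then $e_{ij}\le\min\{1,|J_j|\}\le gp$. Every $z'\in J_j(z)$ satisfies $z'\le R/q<Rp$, so $P_i\le dR$. Also $P_i\le f(x_i)/p$, and $\Phi_i$ is non-increasing. Thus Lemma 3 applies with $\omega_i=p/f(x_i)$. The integral in question is $\sum_i\int\Phi_i\omega_i$.

Choose any such layer $z_i$ for each agent that has one. The offers $\theta_i(z_i)e_{ij}(z_i)$ at rate $f'(z_i)$ are admissible. Agent $j$ is offered the total $\int\kappa$, where

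$$\kappa=\sum_i\theta_i(z_i)\frac{a_{ij}}{x_j}\mathbf 1_{J_j(z_i)}\le1.$$

Since $f'$ is non-increasing, $f(\int\kappa)\ge\int\kappa f'$. Lemma 1 therefore gives $\sum_i\theta_i(z_i)\Phi_i(z_i)\le4T$. Taking suprema and applying Lemma 3 completes the proof. ∎

### C. Completion of the Proof

Let $R_0=d/g^2=g^2/\ln L\le g^2$.

**Case 1: Some layer $z_0$ has $f'(z_0)\ge1/g$ and $z_0f'(z_0)\ge R_0$.**

Use $\lambda(z)=\max\{1,1/p\}$ in (9). The integrand is then at most $(q-\lambda(z))_+$. Sender layers $z\le x^*$ are covered by (10). Those with $z>x^*$ and $p\ge1/g$ are covered by Lemma 4. Those with $p<1/g$ are covered by Lemma 2 with this $z_0$, $Y=d/g$, $\theta=1/g$ and $t=g$. Hence $S=O(g)T$.

**Case 2: $zf'(z)<R_0$ for every layer with $f'(z)\ge1/g$.**

In particular, $R<R_0$. Define

$$\Lambda=LR_0/R,\qquad\tau=gR/d<1/g,\qquad w=\min\{x^*,g\}>R/d.$$

The function $t\mapsto t\ln(LR_0/t)$ increases on $(0,R_0]$, so

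$$R\ln\Lambda\le R_0\ln L=g^2.\tag{11}$$

This inequality is the source of the iterated logarithm.

For $\sigma\in[\tau,1]$, let $F(\sigma)=\min\{R,f(\min\{g\sigma,1\})\}$. For $\sigma\in[0,\tau]$, let $F(\sigma)=\sigma F(\tau)/\tau$. Put

$$U(\sigma)=\max\{1,F(\sigma)/g\},\qquad A=U(1)=U(1/g)\le g.$$

The function $U$ is non-decreasing, and $U(\sigma)/\sigma$ is non-increasing. Write $\sigma(z)=\min\{1,f'(z)\}$, and use (9) with

$$\lambda(z)=\begin{cases}1,&z\le w,\\ U(\sigma(z))/\sigma(z),&z>w.\end{cases}$$

For $z>w$ we have $\lambda(z)\ge\max\{A,1/p\}$. If $p<1/g$, then $\lambda(z)\ge gA$.

*Step 1: Reduction to two terms.* We claim that

$$\int_{z'\le x^*}(q-\lambda(z))_+\,dm=O(g)T.\tag{12}$$

Sender layers $z\le x^*$ are covered by (10). Those with $p<\tau$ are covered by Lemma 2 with $Y=\tau d=gR$, $z_0=z_R$, $\theta=1/g$ and $t=1$. Among the remaining pairs, Lemma 4 covers those with $\min\{1,z'\}\le gp$. For all others, $p\ge\tau$ and $gp<\min\{1,z'\}$, so

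$$q\le\min\Big\{\frac R{gp},\frac{f(gp)}{gp}\Big\}=\frac{F(p)}{gp}\le\lambda(z).$$

This proves (12).

If $A=1$, then $q\lambda(z')=\max\{q,1\}$, and (9) and (12) finish the proof. We therefore assume $A>1$, which means $\min\{R,f(1)\}>g$.

Receiver layers $z'\le w$ are covered by (12). For $z'>w$,

$$q\lambda(z')=U(\sigma(z'))+A(q-1)_+.$$

If $q>1$ here, then $w=g$ and $q\le R/g\le g$. Thus $q\lambda(z')\le gA$ for all $z'>w$, and the integrand of (9) is non-positive when $p<1/g$. Also, $U(\sigma(z'))\le A\le\lambda(z)$ when $z>w$. Consequently $S\le O(g)T+S_1+S_2$, where

$$S_1=A\int_{p\ge1/g,\ z'>g}(q-1)_+\,dm,\qquad S_2=\int_{z\le w<z'}\big(U(\sigma(z'))-1\big)\,dm.$$

*Step 2: Bounding $S_1$.* Let $E$ be the set of layers with $f'\ge1/g$. By (8) and $x^*>R/d>1/d$,

$$\int_Ef'\le f(x^*)+R_0\ln(d/x^*)\le LR_0=\Lambda R.$$

Lemma 2 with $z_0=z_R$ and $\theta=1/\Lambda$ gives $\sum_j\alpha_jh(x_j/\Lambda)\le4T$. Since $S_1\le A\sum_{j:\,x_j>g}\alpha_jh(x_j)$, it suffices to prove that $Ah(x)=O(g)\,h(x/\Lambda)$ for $g<x\le d$.

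Because $f(1)>g\ge2$, we have $A\le f(1)/g\le2h(1)/g$. If $x\ge\Lambda$, then (7) and (11) give

$$Ah(x)\le Ah(x/\Lambda)+Ag^2\le g\,h(x/\Lambda)+2g\,h(1)\le3g\,h(x/\Lambda).$$

If $g<x<\Lambda$, then $h(x/\Lambda)\ge g\,h(1)/\Lambda$ by concavity, and $h(x)\le LR$ by (8). Hence

$$Ah(x)\le\frac{2LR\Lambda}{g^2}\,h(x/\Lambda)\le2L^2h(x/\Lambda).$$

Thus $S_1=O(g)T$.

*Step 3: Bounding $S_2$.* Here we reverse the roles. The effort that $i$ sends to $j$ serves as a payment, and $j$ is the seller. Receiver layers with $q=0$ contribute nothing. Split the other layers above $w$ into the intervals

$$I_1=\{z'>w:q\ge\tau/L\},\qquad I_2=\{z'>w:0<q<\tau/L\}.$$

We treat the two intervals separately. For the interval $I$ under consideration, write

$$c_{ij}=m_{ij}\{z\le w,\ z'\in I\},\qquad c_i=\sum_jc_{ij},\qquad I^j=I\cap(0,x_j].$$

Then $c_i\le f(w)\le Lg^2$ and $\sum_ic_{ij}\le|I^j|$.

First take $I=I_1$, and call $i$ *large* if $c_i>4g^2$. Let each $j$ offer each large $i$ the quantity $(\tau/L)c_{ij}g^2/c_i$ at rate $\tau/L$. These offers are admissible, because the total payment to $j$ is at most $|I^j|\le\max I_1$. A large agent pays $g^2$ and receives $g^2\tau/L=g/\Lambda\ge w/\Lambda$. By (7) and (11), its gain is at least

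$$f(w)-R\ln\Lambda-g^2\ge c_i-2g^2\ge c_i/2.$$

Lemma 1 gives $\sum_{i\text{ large}}c_i\le8T$. So large agents contribute at most $8AT\le8gT$ to the $I_1$ part of $S_2$. Set their $c_{ij}$ to zero for $I_1$.

For either interval, the remaining contribution to $S_2$ is $\sum_j\int_{I^j}\Phi_j\omega_j$, where

$$P_j=\sum_ic_{ij},\qquad\omega_j=\frac1{|I^j|},\qquad\Phi_j(z')=\big(U(\sigma(z'))-1\big)P_j.$$

Lemma 3 applies, since $P_j\le|I^j|\le d\le dR$. Choose any $z_j\in I^j$ for each non-empty $I^j$, and put $\sigma_j=\sigma(z_j)$ and $\theta_j=\theta_j(z_j)$. Each $j$ with $U(\sigma_j)>1$ offers agent $i$ the quantity $\theta_j\sigma_jc_{ij}$ at rate $\sigma_j$. These offers are admissible.

Fix $i$. For the sellers $j$, let

$$v_j=g\max\{\sigma_j,\tau\},\qquad\kappa_j=\theta_j\sigma_jc_{ij}/v_j.$$

For $I_1$, we have $\kappa_j\le c_{ij}/(4g^2)$ and $\sum_jc_{ij}\le4g^2$. For $I_2$, we have $\kappa_j\le c_{ij}/(4Lg^2)$ and $\sum_jc_{ij}\le Lg^2$. In both cases $\sum_j\kappa_j\le1$.

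The definition of $F$ gives $f(v_j)/v_j\ge F(\sigma_j)/(g\sigma_j)$. By concavity,

$$f\Big(\sum_j\kappa_jv_j\Big)\ge\sum_j\kappa_jf(v_j)\ge\sum_j\theta_jc_{ij}U(\sigma_j).$$

Agent $i$ pays $\sum_j\theta_jc_{ij}$. Summing the gains over $i$ and applying Lemma 1 gives $\sum_j\theta_j\Phi_j(z_j)\le4T$. By Lemma 3, the remaining contribution of each interval is $O(g)T$.

Hence $S_2=O(g)T$, and therefore $S=O(g)T$. ∎
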